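\documentclass[a4paper,onecolumn,technote,11pt]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\begin{document}

\title{Elementary Controllability Analysis for the Linear Hover Model of a PNPNPN Hexacopter with One Failed Rotor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the two controllability theorems of Du, Quan and Cai. They concern the linear hover model of a regular hexacopter with alternating rotor directions, in which one rotor has failed and each of the other five produces a lift in $[0,K]$. The full model is uncontrollable for every $K$. The degraded model without yaw, under pseudo-inverse allocation, is controllable if and only if $K$ exceeds $5/18$ of the weight. The proofs use one small integer matrix, the monotonicity of a momentum, and cubic interpolation. They need no positive controllability theorem, no separation theorem and no computed matrix inverse, and they cover the six failures at once. The same argument shows that, with unrestricted allocation, the exact threshold for the degraded model is $1/4$ of the weight.
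\end{abstract}

\section*{Nomenclature}

\begin{tabular}[c]{@{}lcl}
$h$ & = & altitude, m\\
$\phi,\theta,\psi$ & = & attitude angles (roll, pitch, yaw), rad\\
$T$ & = & sum of the rotor lifts, N\\
$L,M,N$ & = & control torques (roll, pitch, yaw), N$\cdot$m\\
$m_a g$ & = & weight of the vehicle, whose mass is $m_a$, N\\
$J_x,J_y,J_z$ & = & principal moments of inertia, kg$\cdot$m$^2$\\
$i$ & = & index of the failed rotor\\
$f_j$ & = & lift produced by rotor $j$, N\\
$K$ & = & upper limit on the lift of a working rotor, N\\
$d$ & = & arm length, m\\
$k_\mu$ & = & reaction torque per unit lift, m
\end{tabular}

\section{Introduction}

A hexacopter has six rotors to generate one thrust and three torques, so it might be expected to tolerate the loss of a rotor. However, the lift of a rotor is bounded and cannot change sign. The usual rank test ignores these limits and therefore does not decide whether the damaged vehicle is controllable.

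In \cite{Schneider}, Schneider \emph{et al}. examined rotor failures through the attainable control set. In \cite{DQC}, Du, Quan and Cai obtained two theorems for the linear hover model of the standard PNPNPN hexacopter, that is, a regular hexacopter whose rotor directions alternate. First, any single failure makes the model uncontrollable. Second, if yaw is then abandoned and the lifts are allocated by the pseudo-inverse, the remaining model is controllable exactly when $K>\frac{5}{18}m_ag$. Their analysis starts from the positive controllability theorem of Brammer \cite{Brammer}, computes the control constraint as a list of inequalities for one failed rotor, and applies a separation theorem.

Later, Du \emph{et al}. \cite{ACAI} showed that a multirotor model of this form is controllable exactly when hover is an interior point of the attainable control set. This clarifies the analysis, but their proof again rests on \cite{Brammer} and on separation, and their hexacopter results are obtained numerically. The static side of the problem is also well studied. Giribet \emph{et al}. \cite{Giribet} and Michieletto \emph{et al}. \cite{Michieletto} explained the lack of fault tolerance of the standard hexacopter and showed how tilted rotors restore it. McKay \emph{et al}. \cite{McKay} described its hover trim after a failure, in which the opposite rotor is switched off.

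In this paper, both theorems of \cite{DQC} are proved directly from the equations of motion. The control constraint is never computed, and only the five hover lifts are needed. The contributions, all for the linear hover model with exactly one failed rotor, are: (i) elementary proofs of the two theorems at full strength, and (ii) the exact threshold $\frac14m_ag$ for the degraded model with unrestricted allocation, for which \cite{DQC} gives only a sufficient condition.

\section{Problem Formulation}

\subsection{Hexacopter Model}

The model is that of \cite{DQC}, written in second-order form:
\begin{equation}
J_f\,\ddot y=u,\qquad u=F-G, \label{full}
\end{equation}
where
\[
y=[h\ \ \phi\ \ \theta\ \ \psi]^T,\quad F=[T\ \ L\ \ M\ \ N]^T,\quad G=[m_ag\ \ 0\ \ 0\ \ 0]^T,\quad J_f=\mathrm{diag}(-m_a,J_x,J_y,J_z).
\]
The state is $(y,\dot y)\in\mathbb R^8$, and all physical parameters are positive. Rotor $j$ is located at the angle $\alpha_j=(j-1)\pi/3$, and its contribution to $F$ is
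\begin{equation}
f_j\,[\,1\ \ \ {-d\sin\alpha_j}\ \ \ d\cos\alpha_j\ \ \ (-1)^jk_\mu\,]^T. \label{column}
\end{equation}
Throughout, an arbitrary rotor $i\in\{1,\dots,6\}$ has failed, the others are intact, and indices are read modulo $6$. Then $F=Hf$, where
\[
f=[f_{i+1}\ \cdots\ f_{i+5}]^T\in\mathcal F=[0,K]^5
\]
and the columns of $H\in\mathbb R^{4\times5}$ are given by (\ref{column}).

Deleting the yaw equation gives the degraded system
\begin{equation}
\bar J_f\,\ddot{\bar y}=\bar u,\qquad \bar u=\bar F-\bar G,\qquad \bar F=\bar Hf, \label{degraded}
\end{equation}
with state $(\bar y,\dot{\bar y})\in\mathbb R^6$. A bar on a vector or on $H$ means that the fourth row is deleted, and $\bar J_f=\mathrm{diag}(-m_a,J_x,J_y)$.

\subsection{Control Constraint}

If the lifts may be chosen freely in $\mathcal F$, the inputs of (\ref{full}) and (\ref{degraded}) range over
\begin{equation}
\mathcal U^0=\{Hf-G\mid f\in\mathcal F\},\qquad \bar{\mathcal U}^0=\{\bar Hf-\bar G\mid f\in\mathcal F\}. \label{U0}
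\end{equation}
The matrix $\bar H$ has rank $3$, because three points of a circle are never collinear. The Degraded Control Strategy (DCS) of \cite{DQC} sets $f=\bar P\bar F$ with $\bar P=\bar H^T(\bar H\bar H^T)^{-1}$. Its input set is
\begin{equation}
\bar{\mathcal U}^a=\{\bar u\mid \bar P(\bar u+\bar G)\in\mathcal F\}. \label{Ua}
\end{equation}
Since $\bar H\bar P=I_3$, we have $\bar{\mathcal U}^a\subseteq\bar{\mathcal U}^0$.

\textbf{Remark 1.} In \cite{DQC}, the failed rotor is kept as a zero column of $H$. This only adds a zero row to $\bar P$, so the sets (\ref{U0}) and (\ref{Ua}) are the same as there.

\subsection{Objective}

As in \cite{DQC}, a system is \emph{controllable} under a constraint set if every state can be steered to every other state in finite time by a bounded input with values in that set. The objective is to decide controllability under each of $\mathcal U^0$, $\bar{\mathcal U}^a$ and $\bar{\mathcal U}^0$.

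\section{Controllability of the Full System After One Rotor Failure}

\subsection{Preliminaries}

The following lemma contains all the dynamics that will be needed.

\textbf{Lemma 1.} Consider $J\ddot y=u$ with $u\in\mathcal U\subseteq\mathbb R^n$, where $J$ is invertible.
\begin{enumerate}
\item[(a)] If some $b\neq0$ satisfies $b^Tu\le0$ for all $u\in\mathcal U$, then the system is uncontrollable.
\item[(b)] If $0$ is an interior point of $\mathcal U$, then the system is controllable.
\end{enumerate}

\emph{Proof:} (a) The momentum $b^TJ\dot y$ has derivative $b^Tu\le0$. Hence a state with $\dot y=J^{-1}b$ cannot be reached from rest.

(b) To steer $(y_0,v_0)$ to $(y_1,v_1)$ in time $t_1$, put $s=t/t_1\in[0,1]$ and follow the cubic
\[
y(t)=y_0+(3s^2-2s^3)(y_1-y_0)+t_1s(1-s)^2v_0-t_1s^2(1-s)v_1 ,
\]
which has the required positions and velocities at both ends. Its acceleration
\[
\ddot y=\frac{(6-12s)(y_1-y_0)}{t_1^2}+\frac{(6s-4)v_0+(6s-2)v_1}{t_1}
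\]
tends to $0$ uniformly in $s$ as $t_1\to\infty$. So $u=J\ddot y$ stays in $\mathcal U$ when $t_1$ is large. $\square$

\textbf{Remark 2.} \emph{Lemma 1} is not new as a statement. It is a special case of the theory in \cite{Brammer}, and its multirotor form appears in \cite{ACAI}. Steering along polynomial trajectories is also classical; see, for example, \cite{Ailon}. The proof above uses none of these results.

Next, the torques are measured in axes aligned with the failed arm, and rescaled:
\[
\tilde L=-\frac{2}{\sqrt3\,d}(L\cos\alpha_i+M\sin\alpha_i),\qquad
\tilde M=\frac2d(M\cos\alpha_i-L\sin\alpha_i),\qquad
\tilde N=\frac{(-1)^{i+1}}{k_\mu}N .
\]
The map $(L,M)\mapsto(\tilde L,\tilde M)$ is linear and invertible. By (\ref{column}), the coefficients of $f_{i+k}$ in $\tilde L$, $\tilde M$ and $\tilde N$ are $\frac{2}{\sqrt3}\sin\frac{k\pi}3$, $2\cos\frac{k\pi}3$ and $(-1)^{k+1}$. Thus, whichever rotor has failed,
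\begin{equation}
\begin{bmatrix}T\\ \tilde L\\ \tilde M\\ \tilde N\end{bmatrix}
=\left[\begin{array}{rrrrr}
1&1&1&1&1\\
1&1&0&-1&-1\\
1&-1&-2&-1&1\\
1&-1&1&-1&1
\end{array}\right]f . \label{table}
\end{equation}

\subsection{Controllability Analysis of the Full System}

\textbf{Theorem 1} (\cite[Theorem 3]{DQC}). For every $i$ and every $K$, the system (\ref{full}) is uncontrollable under $\mathcal U^0$.

\emph{Proof:} By (\ref{table}), $\tilde M-\tilde N=-3f_{i+3}\le0$. The left side is a nonzero linear function of $u=[T-m_ag\ \ L\ \ M\ \ N]^T$, so \emph{Lemma 1}(a) applies. $\square$

For $i=2$, this function is a multiple of the one found in \cite[Appendix A]{DQC} by solving $Hf=F$. It expresses the fact that zero torque requires the opposite rotor to stop, as in the trim of \cite{McKay}.

\section{Controllability of the Degraded System Without Yaw}

\subsection{Controllability Analysis Under the DCS}

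The main theorem follows from the observation that the DCS shares the weight among the five rotors in the ratio $5:3:2:3:5$.

\textbf{Theorem 2} (\cite[Theorem 5]{DQC}). For every $i$, the system (\ref{degraded}) is controllable under $\bar{\mathcal U}^a$ if and only if
\begin{equation}
K>\frac5{18}m_ag. \label{K}
\end{equation}
When (\ref{K}) holds, it is also controllable under $\bar{\mathcal U}^0$.

\emph{Proof:} Let
\[
w=\frac{m_ag}{18}\,[\,5\ \ 3\ \ 2\ \ 3\ \ 5\,]^T .
\]
Substituting $f=w$ in (\ref{table}) gives $T=m_ag$ and $\tilde L=\tilde M=0$, so $\bar Hw=\bar G$. Moreover, $[5\ 3\ 2\ 3\ 5]$ is the row of coefficients of $4T+\tilde M$. It is therefore a combination of the rows of $\bar H$, that is, $w=\bar H^T\lambda$ for some $\lambda$. Hence $\bar P\bar G=\bar P\bar H\bar H^T\lambda=\bar H^T\lambda=w$, and (\ref{Ua}) reads
\begin{equation}
\bar u\in\bar{\mathcal U}^a\iff w+\bar P\bar u\in[0,K]^5 . \label{box}
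\end{equation}

If (\ref{K}) holds, then $w\in(0,K)^5$. By (\ref{box}), every sufficiently small $\bar u$ lies in $\bar{\mathcal U}^a\subseteq\bar{\mathcal U}^0$, and \emph{Lemma 1}(b) gives controllability under both sets.

If (\ref{K}) fails, let $b^T$ be the first row of $\bar P$. It is nonzero because $b^T\bar G=w_1=\frac5{18}m_ag$. By (\ref{box}), $b^T\bar u\le K-w_1\le0$ on $\bar{\mathcal U}^a$, and \emph{Lemma 1}(a) applies. $\square$

\textbf{Remark 3.} The entries of $w$ appear in \cite[Appendix C]{DQC} as coefficients of the explicitly computed $\bar P$. The argument there is carried out in the $(L,M)$ plane with the thrust held at $T=m_ag$. This is not enough for necessity, since at a small positive thrust all small torques $(L,M)$ are available. The vector $b$ above has a nonzero thrust component, so the present proof allows $T$ to vary.

\subsection{Controllability Analysis Under Unrestricted Allocation}

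The last assertion of \emph{Theorem 2} can be sharpened by the same method. The result below is not needed for \emph{Theorems 1} and \emph{2}.

\textbf{Theorem 3.} For every $i$, the system (\ref{degraded}) is controllable under $\bar{\mathcal U}^0$ if and only if $K>\frac14m_ag$.

\emph{Proof:} Necessity comes from the bound $T+\tilde M\le4K$, and sufficiency from a perturbation of the four-rotor hover. The details are in the Appendix. $\square$

\textbf{Remark 4.} For $\frac14m_ag<K\le\frac5{18}m_ag$, the degraded system thus loses controllability only because of the pseudo-inverse allocation.

\section{Numerical Example}

The prototype in \cite{DQC} has $m_ag=15.043$ N and $K=6.125$ N. The thresholds of \emph{Theorems 2} and \emph{3} are then about $4.18$ N and $3.76$ N, and the prototype exceeds both.

The same paper simulates a loss of control under the DCS with $K=\frac{4.9}{18}m_ag\approx4.10$ N. This value lies between the two thresholds. The DCS asks the two neighbors of the failed rotor for $4.18$ N each at hover, which they cannot supply. In contrast, (\ref{weps}) with $\varepsilon=1/20$ gives hover lifts of about $3.95$, $3.20$, $0.75$, $3.20$ and $3.95$ N, all strictly inside the limits.

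\section{Conclusions}

For the linear hover model of a PNPNPN hexacopter with one failed rotor, two conclusions were drawn from (\ref{table}) and \emph{Lemma 1}: i) the full system is uncontrollable, because one combination of angular momenta is monotone, and ii) the system without yaw is controllable exactly when $K>\frac5{18}m_ag$ under pseudo-inverse allocation, and exactly when $K>\frac14m_ag$ under unrestricted allocation. No claim is made here about the nonlinear dynamics of a spinning vehicle, or about constraints on the state.

\section{Appendix}

\subsection{Proof of Theorem 3}

(i) Case $K\le\frac14m_ag$. By (\ref{table}), every $f\in\mathcal F$ satisfies
\[
(T-m_ag)+\tilde M=2f_{i+1}-f_{i+3}+2f_{i+5}-m_ag\le4K-m_ag\le0 .
\]
The left side is a nonzero linear function of $\bar u$, so the system is uncontrollable by \emph{Lemma 1}(a).

(ii) Case $K>\frac14m_ag$. Let
\begin{equation}
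w^\varepsilon=\frac{m_ag}4\,[\,1+\varepsilon\ \ \ 1-3\varepsilon\ \ \ 4\varepsilon\ \ \ 1-3\varepsilon\ \ \ 1+\varepsilon\,]^T . \label{weps}
\end{equation}
By (\ref{table}), $\bar Hw^\varepsilon=\bar G$ for every $\varepsilon$. Fix $\varepsilon>0$ so small that $w^\varepsilon\in(0,K)^5$. For every sufficiently small $\bar u$, the lift vector $f=w^\varepsilon+\bar P\bar u$ lies in $\mathcal F$ and satisfies $\bar Hf-\bar G=\bar u$. So $0$ is an interior point of $\bar{\mathcal U}^0$, and the system is controllable by \emph{Lemma 1}(b). $\square$

\end{document}
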